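\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Adc}{\A^{\mathrm{dc}}}
\newcommand{\Ado}{\A^{\mathrm{do}}}
\newcommand{\Ao}{\A^{\mathrm o}}
\newcommand{\Acl}{\A^{\mathrm{cl}}}
\newcommand{\Bo}{\mathcal B^{\mathrm o}}
\newcommand{\EC}{\mathcal C}
\newcommand{\EK}{\mathcal K}
\newcommand{\EL}{\mathcal L}
\newcommand{\Lu}{\mathring{\mathcal L}}
\newcommand{\BA}{\mathfrak A}
\newcommand{\BR}{\mathfrak R}
\newcommand{\BC}{\mathfrak C}
\newcommand{\Ku}{\mathring{\mathfrak K}}
\newcommand{\Rdc}{\BR^{\mathrm{dc}}}
\newcommand{\Rc}{R_{\mathrm c}}
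\newcommand{\Ro}{R_{\mathrm o}}
\newcommand{\ldc}{\lambda^{\mathrm{dc}}}
\newcommand{\ldo}{\lambda^{\mathrm{do}}}
\newcommand{\lo}{\lambda^{\mathrm o}}
\newcommand{\pdc}{\varphi^{\mathrm{dc}}}
\newcommand{\po}{\varphi^{\mathrm o}}
\newcommand{\pos}{\varphi^{\mathrm o*}}
\newcommand{\bdc}{b^{\mathrm{dc}}}
\newcommand{\xo}{\xi^{\mathrm o}}
\newcommand{\omd}{\omega_{\mathrm d}}
\newcommand{\DD}{\mathbb D}
\newcommand{\Compl}{\mathbb C}
\newcommand{\LOp}{\mathscr L}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\js}{\langle s\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Spectral convergence of late-lumped observer-based\\
state feedback for boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary control systems with scalar input and output are studied under a
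modal observer-based feedback whose unbounded part is realized exactly. The
desired controller and observer dynamics are assumed to be discrete and
Riesz-spectral, to have simple eigenvalues, and to satisfy the condition of
Xu and Sallet. Riesmeier and Woittennek obtained the Riesz-spectral property
of this closed loop and left the convergence of its spectrum open. It is shown
that the whole spectrum converges, relative to the eigenvalue gaps, if the
order of the observer grows fast enough compared with the order of the gains.
For equal orders, as in the original scheme, and a class of hyperbolic
systems, it converges uniformly if the modal gains satisfy
$\sum_j|k_jl_j|\log j<\infty$. The logarithm is optimal: for every weight of
slower growth there are stable designs whose approximations are unstable for
infinitely many orders. Under further conditions, which cover analytic systems
and the hyperbolic example of the original work, the closed-loop trajectories
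converge uniformly in the initial state, with an exponential weight in time.
\end{abstract}

\section{Introduction}

In a late-lumping design, controller and observer are computed for an
infinite-dimensional model and reduced to finite dimension afterwards. This
article asks whether the reduced compensator recovers the assigned dynamics.

The starting point is the scheme of \citet{RWb} for boundary control systems
(BCS) with scalar input and output. Their main result, Theorem~4 there, states
that the closed-loop operator is a discrete Riesz-spectral (RS) generator. It
does not locate the eigenvalues. Their convergence to the desired ones was
observed numerically and posed as an open problem. For the state feedback
alone, and for the observer gain alone, convergence is proven in \citep{RWa};
see also \citep{AMD}. Stabilization by compensators of sufficiently high order
is known for many parabolic systems \citep{Sakawa,Curtain,KF,LP,GM}, recently
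for very general unbounded input and output operators by means of additional
filters \citep{NP}. Results beyond the parabolic case include \citep{CS}, the
treatment of a wave equation with viscous friction by \citet{SF}, and the
infinite-dimensional observers of \citet{FP}. These stabilization results do
not address the convergence of the whole spectrum.

Below, the gains are truncated at an order $m$ and the observer at an order
$n\ge m$. The use of two orders is borrowed from the parabolic literature
\citep{Sakawa,KF}, and $m=n$ is the scheme of \citet{RWb}. As there, the
unbounded part of the feedback is realized exactly. Under the spectral
hypotheses of \citet{RWa,RWb}, recalled as Assumptions~\ref{as:rs}
and~\ref{as:xs}, the following will be proven.
\begin{itemize}
\item The closed loop is discrete RS, and its whole spectrum converges,
relative to the eigenvalue gaps and with multiplicities, if $n$ is large
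compared with $m$ (Theorem~\ref{th:main}). Admissibility is not needed, and
the simplicity of the eigenvalues of the observer intermediate system is no
longer assumed.
\item For the hyperbolic systems of Assumption~\ref{as:hyp}, a sufficiently
large fixed ratio $n/m$ is enough. Equal orders are enough if
$\sum_j|k_jl_j|\log j<\infty$ (Theorem~\ref{th:hyp}). This covers the example
of \citet{RWb}.
\item For the plant of that example the logarithm cannot be weakened.
Arbitrarily close to the given design there are stable designs for which the
growth bounds obtained with $m=n$ are unbounded (Theorem~\ref{th:neg}). So,
without a further condition, the open problem has a negative answer.
\item Under Assumption~\ref{as:gen}, the distance to the trajectories of the
ideal loop is estimated in operator norm. For $m=n$ it tends to zero for
analytic systems, and it is $O(n^{-1/2})$ for the example
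(Theorem~\ref{th:traj}, Corollary~\ref{co:ex}).
\end{itemize}
Remark~\ref{re:gen} shows that the generation of a semigroup needs an
additional hypothesis such as Assumption~\ref{as:gen}, also in the original
theorem.

Section~\ref{sec:prelim} fixes the notation and the plant.
Section~\ref{sec:design} describes the design and the hypotheses.
The approximation is analyzed in Section~\ref{sec:approx}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the notation, three known tools, and the system class.

\subsection{Basic notation}

The state space $\X$ is an infinite-dimensional separable complex Hilbert
space, and $\X'=\LOp(\X,\Compl)$. Domains of closed operators carry the graph
norm. Further, $R(\A,s)=(sI-\A)^{-1}$, $\omega(\A)=\sup\Re\sigma(\A)$ and
$\js=1+|s|$. Eigenvalues are counted with algebraic multiplicity. Constants
hidden in $\lesssim$ and $\asymp$ may depend on the design and on fixed
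parameters $\eps,\omega$, but not on $s$, the time, the indices or the orders.

A densely defined operator is called \emph{discrete RS} if it has compact
resolvent, a Riesz basis of generalized eigenvectors, and only finitely many
non-simple eigenvalues. It then generates a $C_0$-semigroup if and only if
$\omega(\A)<\infty$, and $\omega(\A)$ is the growth bound. The following facts
will be used.
\begin{itemize}
\item[(F1)] \citep[Theorem~6.3]{Guo} Let $\A$ be densely defined with compact
resolvent, and let $\{\phi_i\}_{i\ge1}$ be a Riesz basis. If generalized
eigenvectors $\{\psi_i\}_{i>N}$ satisfy
$\sum_{i>N}\|\psi_i-\phi_i\|^2<\infty$, then, for some $N'>N$, the family
$\{\psi_i\}_{i>N'}$ is completed to a Riesz basis by $N'$ generalized
eigenvectors. The corresponding eigenvalues list $\sigma(\A)$ with
multiplicity.
\item[(F2)] \citep{Gomilko,ShiFeng} For a vector- or operator-valued function
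$\Phi$ on $\Re s>\omega$ put
\[
\|\Phi\|_\omega^2=\sup_{\sigma>\omega}\,(\sigma-\omega)
\int_{\mathbb R}\|\Phi(\sigma+\ii\theta)\|^2\,d\theta .
\]
Let $\A$ be closed and densely defined, with $\omega(\A)\le\omega$. It
generates a $C_0$-semigroup with $\|T(t)\|\lesssim\ee^{\omega t}$ if and only
if $\|R(\A,\cdot)z\|_\omega+\|R(\A,\cdot)^*z\|_\omega\lesssim\|z\|$ for all
$z$.
\item[(F3)] Let the operators $\A_t$, $0\le t\le1$, have compact resolvents,
which exist and are norm continuous in $(t,s)$ for $s$ on the boundary of a
bounded open set. Then the number of eigenvalues in this set does not depend
on $t$, being the rank of a continuous family of Riesz projections.
\end{itemize}

\subsection{System structure}

The plant is the BCS
\begin{equation}\label{eq:plant}
\dot x=\BA x,\qquad u=\BR x,\qquad y=\BC x,
\end{equation}
where $\BA$ is closed and densely defined in $\X$, and
$\BR,\BC\in\LOp(D(\BA),\Compl)$.

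\paragraph{Example system.}
The example of \citet{RWb} is
\begin{equation}\label{eq:ex}
\begin{gathered}
\partial_tw_1=\alpha\,\partial_zw_2,\qquad
\partial_tw_2=\beta\,\partial_zw_1,\qquad \dot w_3=\gamma\,w_2(0,t),\\
w_3=w_1(0,t),\qquad u=w_2(1,t),\qquad y=w_1(1,t),
\end{gathered}
\end{equation}
on $\X=L^2(0,1;\Compl^2)\times\Compl$, with $\alpha,\beta,\gamma>0$. Put
$\tau=(\alpha\beta)^{-1/2}$ and $a=\beta\gamma\tau$. The kernel of $s-\BA$ is
spanned by
\[
h(s)=\Big(\cosh s\tau z+\tfrac sa\sinh s\tau z,\;
\beta\tau\big(\sinh s\tau z+\tfrac sa\cosh s\tau z\big),\;1\Big),
\]
and
\[
\BR h(s)=\frac{(s+a)\ee^{s\tau}+(s-a)\ee^{-s\tau}}{2\gamma},\qquad
\BC h(s)=\frac{(s+a)\ee^{s\tau}-(s-a)\ee^{-s\tau}}{2a}.
\]

\section{Design and assumptions}\label{sec:design}

The infinite-dimensional design of \citet{RWa,RWb} is recalled first, in the
form needed later.

\subsection{Feedback design}

The control law is $u=\Ku x+\EK x$, with an unbounded part
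$\Ku\in\LOp(D(\BA),\Compl)$, which is never approximated, and a bounded part
$\EK\in\X'$. Let $\Rdc=\BR-\Ku-\EK$ be non-zero. The desired operator $\Adc$
is the restriction of $\BA$ to $\ker\Rdc$, and $\Rc(s)=R(\Adc,s)$. For
$s\notin\sigma(\Adc)$ let $\xi(s)$ be the unique solution of
\[
\BA\xi(s)=s\,\xi(s),\qquad \Rdc\xi(s)=1 .
\]
In state-space notation $\xi(s)=\Rc(s)\mathcal B^{\mathrm{dc}}$. It satisfies
\begin{equation}\label{eq:xires}
\xi(s)=\xi(s_0)+(s_0-s)\Rc(s)\xi(s_0).
\end{equation}

\subsection{Observer design}

The observer is built on an intermediate operator $\Ao$, which is densely
defined and has non-empty resolvent set. Its further data are
$\Bo,\Lu\in D(\A^{\mathrm o*})'$, a bounded gain $\EL\in\X$, numbers
$c_u,c_y$, and $\EC\in\LOp(D(\Ao),\Compl)$, which is unbounded on $\X$. With
fixed $\lambda_u,\lambda_y\notin\sigma(\Ao)$,
$\varphi_u=R(\Ao,\lambda_u)\Bo$ and $\varphi_y=-R(\Ao,\lambda_y)\Lu$, it reads
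\begin{align*}
\dot{\hat x}&=\Ao\hat x+\Bo u-\Lu y+\EL(\hat y-y),\\
\hat y&=\EC(\hat x-\varphi_uu-\varphi_yy)+c_uu+c_yy .
\end{align*}
Being an observer for \eqref{eq:plant} means that the plant state solves these
equations with $\hat y=y$. That is, for all $x\in D(\BA)$,
\begin{equation}\label{eq:cons}
\BA x=\Ao x+\Bo\BR x-\Lu\BC x,\qquad
\BC x=\EC Jx+c_u\BR x+c_y\BC x,
\end{equation}
where $Jx=x-\varphi_u\BR x-\varphi_y\BC x$. The first identity is understood
in $D(\A^{\mathrm o*})'$. It gives
$\Ao Jx=\BA x-\lambda_u\varphi_u\BR x-\lambda_y\varphi_y\BC x$, so that
$J\in\LOp(D(\BA),D(\Ao))$. The desired error dynamics are
$\Ado=\Ao+\EL\EC$, and $\Ro(s)=R(\Ado,s)$.

\paragraph{Design for the example system.}
For $\bullet\in\{\mathrm c,\mathrm o\}$ choose $0<\mu_\bullet<1$ and
$\kappa_\bullet>0$. Put
$\rho_\bullet=\beta\tau(\mu_\bullet-1)/(\mu_\bullet+1)$ and
\begin{align*}
V_\bullet(s)&=(\BR-\rho_\bullet\BC)h(s)
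=\frac{(s+a)\ee^{s\tau}+\mu_\bullet(s-a)\ee^{-s\tau}}{\gamma(1+\mu_\bullet)},\\
\chi_\bullet(s)&=\frac{(s+\kappa_\bullet)(\ee^{s\tau}+\mu_\bullet\ee^{-s\tau})}
{\gamma(1+\mu_\bullet)} .
\end{align*}
Here $\Ku=\rho_{\mathrm c}\BC$, so only the output has to be measured. The
pair $(\Ao,\Bo)$ belongs to the BCS $(\BA,\BR-\rho_{\mathrm o}\BC)$, and
$\Lu=\rho_{\mathrm o}\Bo$, $\EC=\BC|_{D(\Ao)}$, $c_u=\BC\varphi_u$,
$c_y=\BC\varphi_y$. The real gains $\EK,\EL$ of \citet{RWa,RWb}, called
\emph{nominal} below, are specified by the dynamics they assign:
$\Rdc h(s)=\chi_{\mathrm c}(s)$, and the eigenvalues of $\Ado$ are the zeros
of $\chi_{\mathrm o}$. The zeros of $\chi_\bullet$ are simple. They are
$-\kappa_\bullet$ and
\begin{equation}\label{eq:chain}
\frac{\log\mu_\bullet}{2\tau}+\frac{\ii\pi}{\tau}\Big(p+\frac12\Big),
\qquad p\in\mathbb Z .
\end{equation}

\subsection{Properties of the involved operators}

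\begin{assum}\label{as:rs}
$\Adc$ and $\Ado$ are discrete RS, and their eigenvalues $\ldc_i$ and $\ldo_i$,
$i\ge1$, are simple.
\end{assum}

Let $\{\pdc_i\}$ be a Riesz basis of eigenvectors of $\Adc$. By
\eqref{eq:xires}, $\xi$ is meromorphic with values in $D(\BA)$, and
$\xi(s)=\sum_i\bdc_i\pdc_i/(s-\ldc_i)$ with certain numbers $\bdc_i$. For
$\diamond\in\{\mathrm{dc},\mathrm{do}\}$ fix numbers $d_i^\diamond>0$ which do
not exceed the distance from $\lambda_i^\diamond$ to the rest of
$\sigma(\A^\diamond)$, and put
\[
\DD_i^\diamond(\eps)=\{s:|s-\lambda_i^\diamond|<\eps d_i^\diamond\},\qquad
\DD^\diamond(\eps)=\bigcup_i\DD_i^\diamond(\eps).
\]

\begin{assum}\label{as:xs}
There is an $M$ such that $\|\xi(s)\|\le M$ for
$s\notin\DD^{\mathrm{dc}}(1/3)$ and $\|\EC\Ro(s)\|\le M$ for
$s\notin\DD^{\mathrm{do}}(1/3)$.
\end{assum}

If the $d_i^\diamond$ are the full distances, this is Assumption~2.3 of
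\citet{RWa}, i.e., Assumption~2 of \citet{RWb} together with its dual. It goes
back to \citet{XS}. Smaller $d_i^\diamond$, when possible, give sharper
conclusions. Assumptions~\ref{as:rs} and~\ref{as:xs} are in force from now on.
The next one is used only where it is mentioned.

\begin{assum}\label{as:gen}
$\omd=\max\{\omega(\Adc),\omega(\Ado)\}$ is finite, and
$d_i^\diamond\lesssim1+|\Re\lambda_i^\diamond|$ for both operators.
\end{assum}

It holds if both desired operators generate analytic semigroups, because
$d_i^\diamond\le|\lambda_i^\diamond-\lambda_1^\diamond|$ for $i\ge2$. It also
holds if both are generators and the $d_i^\diamond$ are bounded.

The first claim of the next lemma is a variant of \citep[Lemma~3.3]{RWa}.

\begin{lem}\label{le:disk}
Let $0<\eps\le1/3$. Then $\|\xi\|\le M/(3\eps)$ outside
$\DD^{\mathrm{dc}}(\eps)$, and $\|\EC\Ro\|\le M/(3\eps)$ outside
$\DD^{\mathrm{do}}(\eps)$. Moreover, $|\bdc_i|\lesssim d_i^{\mathrm{dc}}$, and
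\[
\xi_i(s)=\xi(s)-\frac{\bdc_i\pdc_i}{s-\ldc_i}
\]
is holomorphic and bounded by $2M$ on the closure of
$\DD_i^{\mathrm{dc}}(1/3)$. For each $f\in\X'$, the maximum of $|f\xi_i|$ on
this disk tends to zero as $i\to\infty$.
\end{lem}

\begin{proof}
The closed disks of radius $d_i^{\mathrm{dc}}/3$ are pairwise disjoint, so
$\|\xi\|\le M$ on their boundaries. By the maximum principle,
$\|(s-\ldc_i)\xi(s)\|\le Md_i^{\mathrm{dc}}/3$ in the $i$th disk. This bounds
$\xi$, and at the center it gives $\|\bdc_i\pdc_i\|\le Md_i^{\mathrm{dc}}/3$.
Hence $\|\xi_i\|\le2M$ on the boundary, and thus inside. The function $\EC\Ro$
is treated in the same way. Since $d_i^{\mathrm{dc}}\le|\ldc_i-\ldc_1|$ for
$i\ge2$, the disks leave every bounded set. So the last claim holds for the
coordinate functionals of $\{\pdc_j\}$, and by density for all $f$.
\end{proof}

The following lemma is essentially the perturbation theorem of \citet{XS}, in
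the form with a dynamic extension used by \citet{RWb}. A proof is included
because no condition on the finite-dimensional part is imposed here.

\begin{lem}\label{le:rs}
Let $\Z$ be finite-dimensional, $E\in\LOp(\Z,\Z)$, $F\in\LOp(D(\BA),\Z)$,
$f\in\X'$ and $g\in\Z'$. Then the operator
\[
\tilde\A(x,z)=(\BA x,Ez+Fx),\qquad
D(\tilde\A)=\{(x,z)\in D(\BA)\times\Z:\Rdc x=fx+gz\},
\]
is discrete RS. Its eigenvalues can be indexed by $i>-\dim\Z$ such that
$\tilde\lambda_i=\ldc_i+o(d_i^{\mathrm{dc}})$.
\end{lem}

\begin{proof}
By the Riesz representation theorem in $D(\BA)$, $F=F_0+F_1\BA$ with
$F_0,F_1\in\LOp(\X,\Z)$. For $|s|\ge1+2\|E\|$ put $Z_s=R(E,s)(F_0+sF_1)$ and
$f_s=f+gZ_s$. Then $\|Z_sx\|+|f_sx|\le N(x)$, where $N(x)$ is a fixed multiple
of $|fx|+\|F_0x\|+\|F_1x\|$. The numbers $N_i=N(\pdc_i)$ are square summable.
By Lemma~\ref{le:disk}, $N(\xi_i(s))\to0$ uniformly on the $i$th disk.

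Choose $r>0$ with $r|\bdc_i|\le d_i^{\mathrm{dc}}/3$ for all $i$. For
$|\eta|\le r$ put
\[
s=\ldc_i+\eta\,\bdc_i,\qquad x=\pdc_i+\eta\,\xi_i(s).
\]
Since $(\BA-s)\xi_i(s)=\bdc_i\pdc_i$, one has $\BA x=sx$ and $\Rdc x=\eta$.
So $(x,Z_sx)\in\ker(s-\tilde\A)$ if $\eta=f_sx$. For large $i$,
$|f_sx|\le N_i+|\eta|/2<r$. Rouch\'e's theorem yields a solution $\eta_i$, and
$|\eta_i|\le2N_i$. The resulting eigenvector differs from $(\pdc_i,0)$ by
$O(N_i)$, and its eigenvalue differs from $\ldc_i$ by
$O(N_id_i^{\mathrm{dc}})$.

On the boundary of $\DD_i^{\mathrm{dc}}(1/3)$ one has $|f_s\xi(s)|<1$ for
large $i$. There, $(s-\tilde\A)(x,z)=(h_1,h_2)$ is solved uniquely by
$x=\Rc h_1+v\xi$ and $z=R(E,s)(h_2+Fx)$, because the boundary condition is a
scalar equation for $v$ with coefficient $1-f_s\xi(s)$. This resolvent is
compact. The functional $\Rdc$ is non-zero and has dense kernel, so it is
unbounded on $\X$. Hence $D(\tilde\A)$ is the kernel of a densely defined
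unbounded functional and is dense.

Now (F1) applies to the Riesz basis formed by a basis of $\Z$ and the vectors
$(\pdc_i,0)$. The constructed eigenvalues lie in disjoint disks, so only
finitely many eigenvalues are not simple.
\end{proof}

The proof uses only the hypotheses on $\Adc$ and $\xi$, so the lemma holds for
every BCS with these properties. As $\EC$ is unbounded,
$(\A^{\mathrm{do}*},\EC^*)$ is the state-space form of such a BCS, and
$\A^{\mathrm o*}$ results from it by the bounded feedback $-\EL^*$.
Lemma~\ref{le:rs} with $\Z=\{0\}$ shows that $\Ao$ is discrete RS. The
eigenvalues of $\Ao$ and $\Ado$ are always numbered such that
\begin{equation}\label{eq:num}
\lo_j=\ldo_j+o(d_j^{\mathrm{do}}).
\end{equation}
Let $\{\po_j\}$ be a corresponding Riesz basis of generalized eigenvectors,
$\{\pos_j\}$ the biorthogonal basis, and $n_0\ge1$ such that $\lo_j$ is simple
for $j>n_0$. The modal coefficients are
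\[
k_j=\EK\po_j,\quad l_j=\langle\EL,\pos_j\rangle,\quad c_j=\EC\po_j,\quad
b_j=\langle\Bo,\pos_j\rangle,\quad g_j=\langle\Lu,\pos_j\rangle .
\]
The sequences $\{k_j\}$ and $\{l_j\}$ are square summable.

\section{Observer approximation}\label{sec:approx}

The effect of the neglected modes will be reduced to one scalar function.
Estimates of this function then give the convergence results.

\subsection{Finite-dimensional observer-based state feedback}

For $n\ge n_0$ let $P_n=\sum_{j\le n}\langle\cdot,\pos_j\rangle\po_j$,
$Q_n=I-P_n$ and $\X_n=P_n\X$. The $P_n$ are uniformly bounded spectral
projections of $\Ao$. For $n\ge m\ge n_0$, the compensator with state
$\hat x\in\X_n$ is
\begin{equation}\label{eq:comp}
\begin{aligned}
\dot{\hat x}&=\Ao\hat x+P_n(\Bo u-\Lu y)+P_m\EL\,(\hat y-y),\\
\hat y&=\EC\big(\hat x-P_n(\varphi_uu+\varphi_yy)\big)+c_uu+c_yy,\\
u&=\Ku x+\EK P_m\hat x .
\end{aligned}
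\end{equation}
For $m=n$ these are equations (18) and (21) of \citet{RWb}, written without
coordinates.

Put $e=\hat x-P_nx$. By \eqref{eq:cons}, $\hat y-y=\EC e-S_nx$ with the
spillover functional
\[
S_n=\EC Q_nJ=\big(\EC R(\Ao,\lambda_u)\big)Q_n(\lambda_u-\Ao)J
\in\LOp(D(\BA),\Compl).
\]
Since $Q_n\to0$ and $Q_n^*\to0$ strongly, the norms $\|S_n\|$, $\|\EK Q_n\|$
and $\|Q_n\EL\|$ tend to zero. Let $E_m=\Ao+P_m\EL\EC$. In the coordinates
$(x,e)\in\X\times\X_n$ the closed-loop operator is
\begin{equation}\label{eq:cl}
\Acl_{m,n}(x,e)=(\BA x,\;E_me-P_m\EL\,S_nx),\qquad
\Rdc x=\EK P_me-\EK Q_mx,
\end{equation}
where the second equation defines the domain within $D(\BA)\times\X_n$.

\subsection{Properties of the closed-loop system}

Let $0<\eps<1/4$, $\DD(\eps)=\DD^{\mathrm{dc}}(\eps)\cup\DD^{\mathrm{do}}(\eps)$
and $\Omega_\eps=\Compl\setminus\DD(\eps)$. Disks of the same family are
disjoint. If a disk of radius $\eps d$ meets two disks of radii $\eps d'$ and
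$\eps d''$, then $\max\{d',d''\}\le\eps(d'+d''+2d)$, and so
$\max\{d',d''\}<d$. Thus two intersecting disks cannot both have a further
neighbor. Each connected component of $\DD(\eps)$ therefore consists of a
largest disk, of radius $\eps d$ say, and the disks meeting it. Its diameter
is at most $6\eps d$.

\begin{defn}
A component of $\DD(\eps)$ is \emph{matched} if it contains as many
eigenvalues of $\Acl_{m,n}$ as entries of the list
\begin{equation}\label{eq:list}
\ldo_1,\dots,\ldo_n,\ \ldc_1,\ldc_2,\dots
\end{equation}
A \emph{sequence of orders} is a sequence of pairs $n\ge m\ge n_0$ with
$m\to\infty$. It is \emph{spectrally convergent} if, for each
$\eps\in(0,1/4)$ and all but finitely many of its members,
$\sigma(\Acl_{m,n})\subset\DD(\eps)$ and all components are matched.
\end{defn}

For bounded $d_i^\diamond$, spectral convergence yields bijections between the
closed-loop eigenvalues and \eqref{eq:list} whose largest displacement tends
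to zero.

Let $m$ be so large that $M\|Q_m\EL\|/(3\eps)\le1/2$. For
$s\notin\DD^{\mathrm{do}}(\eps)$ and $0\le t\le1$, Lemma~\ref{le:disk} gives
\begin{equation}\label{eq:Rm}
R(\Ado-tQ_m\EL\EC,s)=\Ro-\frac{t\,\Ro Q_m\EL\;\EC\Ro}{1+t\,\EC\Ro Q_m\EL}.
\end{equation}
For $t=1$ this is $R_m=R(E_m,s)$, and
\begin{equation}\label{eq:Rmb}
\|R_m\|\le2\|\Ro\|,\qquad \|\EC R_m\|\le2\|\EC\Ro\|\lesssim1 .
\end{equation}
The spaces $\X_m$ and $\X_n$ are invariant under $E_m$. Hence
$\zeta_m(s)=R_m(s)P_m\EL$ lies in $\X_m$, and
\begin{equation}\label{eq:zeta}
(s-\Ao)\zeta_m=(1+\EC\zeta_m)P_m\EL,\qquad |1+\EC\zeta_m|\lesssim1 .
\end{equation}
On $\Omega_\eps$ define
\[
\Theta=(\EK\zeta_m)(S_n\xi),\qquad \Delta=\EK Q_m\xi+\Theta .
\]
Because $\BA\xi=s\xi$,
\begin{equation}\label{eq:crude}
|S_n\xi(s)|\lesssim\js\|S_n\|,\qquad s\in\Omega_\eps .
\end{equation}
For $s\in\Omega_\eps$, the equation $(s-\Acl_{m,n})(x,e)=(h_1,h_2)$ is
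equivalent to
\begin{equation}\label{eq:res}
\begin{gathered}
x=\Rc h_1+v\,\xi,\qquad e=R_mh_2-\zeta_mS_nx,\\
(1+\Delta)\,v=\EK P_mR_mh_2-\EK Q_m\Rc h_1-\EK\zeta_m\,S_n\Rc h_1 ,
\end{gathered}
\end{equation}
where $v=\Rdc x$.

\begin{lem}\label{le:count}
Let $\Omega\subset\Omega_\eps$, and let $\sup_\Omega|\Theta|\to0$ along a
sequence of orders. Then, for all but finitely many members, $\Omega$ does not
meet $\sigma(\Acl_{m,n})$, and every component of $\DD(\eps)$ with boundary in
$\Omega$ is matched.
\end{lem}

\begin{proof}
Eventually $|\EK Q_m\xi|+|\Theta|\le1/2$ on $\Omega$. In \eqref{eq:cl},
multiply $S_n$ and the right-hand side of the boundary condition by
$t\in[0,1]$. This replaces $\Delta$ by $t\EK Q_m\xi+t^2\Theta$. By
\eqref{eq:res}, the resolvent exists on $\Omega$, is compact, and is continuous
in $(t,s)$. This proves the first claim. By (F3), the eigenvalues may be
counted at $t=0$, where the operator is $\Adc\oplus E_m|_{\X_n}$.

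By \eqref{eq:Rm} and (F3), $E_m$ has exactly one eigenvalue in each disk
$\DD_j^{\mathrm{do}}(\eps)$ and no others. With respect to $\X_n\oplus Q_n\X$
it is triangular, with diagonal blocks $E_m|_{\X_n}$ and $\Ao|_{Q_n\X}$. For
large $n$, \eqref{eq:num} gives $\lo_j\in\DD_j^{\mathrm{do}}(\eps)$ for all
$j>n$. So the second block accounts for the disks with $j>n$, and
$E_m|_{\X_n}$ has exactly one eigenvalue in each of the first $n$ disks.
\end{proof}

The relation between the two orders is expressed by
\[
r_m=1+2\|\Ao P_m\|,\qquad
\Lambda_m=\frac{r_m}{\min\big(\{1\}\cup\{d_j^{\mathrm{do}}:|\ldo_j|\le r_m+1\}\big)} .
\]

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:rs} and~\ref{as:xs} hold.
\begin{itemize}
\item[(a)] $\Acl_{m,n}$ is discrete RS for all $n\ge m\ge n_0$.
\item[(b)] Along every sequence of orders, each fixed component of
$\DD(\eps)$, $0<\eps<1/4$, is eventually matched.
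\item[(c)] Every sequence of orders with $\Lambda_m\|S_n\|\to0$ is spectrally
convergent. This condition can always be met by taking $n$ large compared
with $m$.
\item[(d)] If Assumption~\ref{as:gen} holds as well, then $\Acl_{m,n}$
generates a $C_0$-semigroup for all $n\ge m\ge n_0$. Along every spectrally
convergent sequence its growth bound tends to $\omd$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) is Lemma~\ref{le:rs} applied to \eqref{eq:cl}. On bounded subsets of
$\Omega_\eps$, \eqref{eq:Rmb} and \eqref{eq:crude} give
$|\Theta|\lesssim\|S_n\|\to0$. So (b) follows from Lemma~\ref{le:count}.

For (c) it will be shown that
\begin{equation}\label{eq:Lam}
\js\|\zeta_m(s)\|\lesssim\Lambda_m,\qquad s\in\Omega_\eps .
\end{equation}
If $|s|\ge r_m$, the inverse of $s-\Ao$ on $\X_m$ has norm at most $2/|s|$, and
\eqref{eq:zeta} applies. If $|s|\le r_m$, the distance from $s$ to
$\sigma(\Ado)$ is at least $\eps r_m/\Lambda_m$. By Assumption~\ref{as:rs},
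$\|\Ro(s)\|\lesssim\Lambda_m/r_m$, and \eqref{eq:Rmb} applies. Now
\eqref{eq:crude} and \eqref{eq:Lam} give $|\Theta|\lesssim\Lambda_m\|S_n\|$ on
$\Omega_\eps$, and Lemma~\ref{le:count} proves (c).

Under Assumption~\ref{as:gen}, the real parts of the eigenvalues
$\ldc_i+o(d_i^{\mathrm{dc}})$ from Lemma~\ref{le:rs} are bounded above. Hence
$\Acl_{m,n}$ is a generator. For $\omega>\omd$ one has
$\omega-\Re\lambda_i^\diamond\gtrsim1+|\Re\lambda_i^\diamond|\gtrsim d_i^\diamond$,
so
\begin{equation}\label{eq:half}
\{s:\Re s\ge\omega\}\subset\Omega_\eps\quad\text{for small }\eps .
\end{equation}
Spectral convergence therefore implies $\limsup\omega(\Acl_{m,n})\le\omd$. The
component containing a given desired eigenvalue shrinks to that point as
$\eps\to0$. So (b) gives $\liminf\omega(\Acl_{m,n})\ge\omd$ along every
sequence of orders.
\end{proof}

\subsection{Hyperbolic systems}

By part (b), convergence can fail only at high frequencies. For the following
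class, these can be estimated much more precisely.

\begin{assum}\label{as:hyp}
The spectra of $\Adc$ and $\Ado$ lie in a vertical strip, and
Assumption~\ref{as:xs} holds with all $d_i^\diamond$ equal to one number $d$.
There are $a_1,a_2>0$ with $a_1j\le|\lo_j|\le a_2j$ for large $j$. The
sequences $\{b_j\},\{g_j\},\{c_j\}$ are bounded, and $\BR\xi$, $\BC\xi$ are
bounded outside $\DD^{\mathrm{dc}}(1/3)$.
\end{assum}

This implies Assumption~\ref{as:gen}. Put $q=a_1/(4a_2)$.

\begin{thm}\label{th:hyp}
Let Assumptions~\ref{as:rs}, \ref{as:xs} and~\ref{as:hyp} hold. A sequence of
orders is spectrally convergent, and the growth bounds tend to $\omd$, if
\[
\vartheta_{m,n}=\log n\sum_{qn<j\le m}|k_jl_j|\longrightarrow0 .
\]
This is the case
\begin{itemize}
\item[(a)] for arbitrary gains, if $m\le qn$;
\item[(b)] for every sequence of orders, in particular for $m=n$, if
$\sum_j|k_jl_j|\log j<\infty$;
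\item[(c)] for arbitrary gains and $m=n\notin\mathcal E$, where the set
$\mathcal E\subset\{2,3,\dots\}$ depends on the gains and satisfies
$\sum_{n\in\mathcal E}1/(n\log n)<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $\eps$. As $\Theta\to0$ on bounded subsets of $\Omega_\eps$, it suffices to
consider large orders and $s\in\Omega_\eps$ with $|s|\ge r$, where $r\ge2$ is
large and fixed. By \eqref{eq:num}, $|s-\lo_j|\ge\eps d/2$ then holds for all
$j$. The number of $\lo_j$ with imaginary part in an interval of length one is
uniformly bounded. Hence
\begin{equation}\label{eq:sums}
\sum_j\frac1{|s-\lo_j|^2}\lesssim1,\qquad
\sum_{|\lo_j|\le2|s|}\frac1{|s-\lo_j|}\lesssim\log|s| .
\end{equation}

Let $\BA x=sx$, $u=\BR x$ and $y=\BC x$. By \eqref{eq:cons},
$(s-\lo_j)\langle x,\pos_j\rangle=b_ju-g_jy$ for $j>n_0$. The modal expansion
of $Jx$ converges in $D(\Ao)$, so
\begin{equation}\label{eq:tail}
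S_nx=\sum_{j>n}\frac{c_j}{s-\lo_j}
\Big(b_ju\,\frac{\lambda_u-s}{\lambda_u-\lo_j}
-g_jy\,\frac{\lambda_y-s}{\lambda_y-\lo_j}\Big).
\end{equation}
For $x=\xi(s)$, the values $u,y$ are bounded on $\Omega_\eps$, by the maximum
principle as in Lemma~\ref{le:disk}. Therefore
\begin{equation}\label{eq:tailb}
|S_n\xi(s)|\lesssim\sum_{j>n}\frac{|s|}{j\,|s-\lo_j|}\lesssim
\begin{cases}|s|/n,&|s|\le a_1n/2,\\ \log|s|,&|s|>a_1n/2.\end{cases}
\end{equation}
In the first case $|s-\lo_j|\ge a_1j/2$ is used. In the second, the terms with
$|\lo_j|\le|s|/2$ are $O(1/j)$, those with $|\lo_j|>2|s|$ are $O(|s|/j^2)$,
and the others are covered by \eqref{eq:sums}.

Let $I(s)=\{j\le m:|s-\lo_j|<|s|/2\}$. By \eqref{eq:zeta} and
$\sum_j|k_jl_j|<\infty$,
\[
|\EK\zeta_m(s)|\lesssim\frac1{|s|}+\sum_{n_0<j\le m}\frac{|k_jl_j|}{|s-\lo_j|}
\lesssim\frac1{|s|}+\sum_{j\in I(s)}|k_jl_j| .
\]
Each $j\in I(s)$ satisfies $|s|<2a_2j\le2a_2n$. If $|s|>a_1n/2$, this forces
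$j>qn$. Multiplication by \eqref{eq:tailb} gives, in both cases,
\[
|\Theta(s)|\lesssim\frac{\log n}n+\sum_{j\le n}\frac jn\,|k_jl_j|
+\vartheta_{m,n}.
\]
The middle term tends to zero by dominated convergence. The first claim now
follows from Lemma~\ref{le:count} and Theorem~\ref{th:main}(d).

In case (a), $\vartheta_{m,n}=0$. In case (b),
$\vartheta_{m,n}\lesssim\sum_{j>qn}|k_jl_j|\log j\to0$. For (c), note that
\[
\sum_{n\ge2}\frac{\vartheta_{n,n}}{n\log n}
\le\sum_j|k_jl_j|\sum_{j\le n<j/q}\frac1n<\infty .
\]
Choose positive $\eps_n\to0$ so slowly that the series on the left remains
convergent after its terms are divided by $\eps_n$. Then
$\mathcal E=\{n:\vartheta_{n,n}>\eps_n\}$ has the required property.
\end{proof}

\subsection{Convergence of the trajectories}

Convergence of the growth bounds does not yet limit the overshoot. To this end,
\eqref{eq:cl} is compared with the ideal loop, which uses the
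infinite-dimensional observer. In terms of the plant state and the observer
error, its operator on $\X\times\X$ is
\[
\A^\infty(x,e)=(\BA x,\Ado e),\qquad \Rdc x=\EK e .
\]
Under Assumption~\ref{as:gen}, for $\omega>\omd$ and large $m$, put
\[
\delta_{m,n}=\|\EK Q_m\|+\|Q_m\EL\|
+\|S_n\|\sup_{\Re s\ge\omega}\js\|\zeta_m(s)\| .
\]

\begin{thm}\label{th:traj}
Let Assumptions~\ref{as:rs}--\ref{as:gen} hold, and let $\omega>\omd$. Then
$\A^\infty$ generates a semigroup with $\|T^\infty(t)\|\lesssim\ee^{\omega t}$.
There is a $\delta_0>0$ such that, for large $m$ and
$\delta_{m,n}\le\delta_0$, the closed-loop semigroup satisfies
\begin{equation}\label{eq:traj}
\|T_{m,n}(t)z-T^\infty(t)z\|\lesssim\delta_{m,n}\,\ee^{\omega t}\|z\|,
\qquad t\ge0,\quad z\in\X\times\X_n .
\end{equation}
Moreover, $\delta_{m,n}\to0$ and $\omega(\Acl_{m,n})\to\omd$
\begin{itemize}
\item[(a)] along every sequence of orders with $\Lambda_m\|S_n\|\to0$;
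\item[(b)] along every sequence of orders, if $\Ado$ generates an analytic
semigroup;
\item[(c)] along every sequence of orders, if Assumption~\ref{as:hyp} holds
and $l_j=O(1/j)$. If also $k_j=O(1/j)$, then $\delta_{m,n}=O(m^{-1/2})$.
\end{itemize}
\end{thm}

\begin{proof}
Square integrals of resolvents take the place of admissibility, an idea known
from \citet{KW}. Write $\delta=\delta_{m,n}$. By \eqref{eq:half}, $\xi$ and
$\EC\Ro$ are bounded on $\Re s\ge\omega$. By \eqref{eq:crude},
$\|\zeta_mS_n\xi\|+|\Delta|\lesssim\delta$ there. Choose $\delta_0\le1$ such
that $|\Delta|\le1/2$. Let $\bar\A$ be the operator \eqref{eq:cl} on
$\X\times\X$, with $e\in D(\Ao)$. Its resolvent is again given by
\eqref{eq:res}, while
\[
R(\A^\infty,s)(h_1,h_2)=(\Rc h_1+\xi\,\EK\Ro h_2,\;\Ro h_2).
\]
Both operators are densely defined, by the argument in Lemma~\ref{le:rs}.

By (F2), for $R\in\{\Rc,\Ro\}$ one has $\|Rx\|_\omega\lesssim\|x\|$ and
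$\|fR\|_\omega\lesssim\|f\|$, where $x\in\X$, $f\in\X'$. Thus
$\|\xi\,\EK\Ro\|_\omega<\infty$, and (F2) proves the claim on $\A^\infty$.
Using also \eqref{eq:Rm},
\[
\|R_m-\Ro\|_\omega+\|\EK Q_m\Rc\|_\omega+\|\EK Q_m\Ro\|_\omega\lesssim\delta .
\]
Write $S_n=f_0+f_1\BA$ with $f_0,f_1\in\X'$ of norm at most $\|S_n\|$. Then
$S_n\Rc=f_0\Rc+sf_1\Rc-f_1$. As $\|\js^{-1}\|_\omega<\infty$, it follows that
$\|\zeta_mS_n\Rc\|_\omega\lesssim\delta$. Consequently, the functional
$(h_1,h_2)\mapsto v$ in \eqref{eq:res} differs from
$(h_1,h_2)\mapsto\EK\Ro h_2$ by $O(\delta)$ in $\|\cdot\|_\omega$. Inserting
this into the first line of \eqref{eq:res} gives
\[
\|G\|_\omega\lesssim\delta,\qquad G=R(\bar\A,\cdot)-R(\A^\infty,\cdot),
\]
with the operator norm under the integral. By (F2), $\bar\A$ generates a
semigroup $\bar T$. Its resolvent leaves $\X\times\X_n$ invariant, so $\bar T$
restricts to $T_{m,n}$.

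For both $\bar T$ and $T^\infty$, with the respective resolvent $R$ and
$s=\sigma+\ii\theta$, $\sigma>\omega$, Fourier inversion yields the absolutely
convergent integral
\[
t\,\langle T(t)z,z'\rangle=\frac1{2\pi}\int_{\mathbb R}
\ee^{st}\langle R(s)^2z,z'\rangle\,d\theta .
\]
With $R_\infty=R(\A^\infty,\cdot)$, the squared resolvents differ by
$GR_\infty+R_\infty G+G^2$. By the Cauchy--Schwarz inequality,
$t\|\bar T(t)-T^\infty(t)\|\lesssim\delta\,\ee^{\sigma t}/(\sigma-\omega)$. The
choice $\sigma=\omega+1/t$ proves \eqref{eq:traj}.

In case (a), $\delta\to0$ by \eqref{eq:Lam}. In case (b), $\js\|\Ro(s)\|$ is
bounded on $\Re s\ge\omega$, and \eqref{eq:Rmb} applies. In case (c),
\eqref{eq:Rmb} covers bounded $s$. For large $|s|$, \eqref{eq:zeta} and
\eqref{eq:sums} give
\[
\|\zeta_m(s)\|^2\lesssim|s|^{-2}+\sum_{j\in I(s)}\frac{|l_j|^2}{|s-\lo_j|^2}
\lesssim|s|^{-2}.
\]
Furthermore, $\|S_n\|^2\lesssim\sum_{j>n}|c_j|^2/|\lambda_u-\lo_j|^2\lesssim1/n$,
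which gives the rate. In all three cases $\omega>\omd$ is arbitrary, so
$\limsup\omega(\Acl_{m,n})\le\omd$. The reverse inequality was shown in the
proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Application to the example system}

The hypotheses will now be checked for \eqref{eq:ex} with the nominal gains.
The eigenvalues of $\Ao$ are the zeros of $V_{\mathrm o}$, i.e., the solutions
of $\ee^{2s\tau}=\mu_{\mathrm o}(a-s)/(a+s)$. Comparing moduli shows
$\Re s<0$, and exactly one solution is real. A multiple zero would satisfy
$s^2=a^2+a/\tau$. It would thus be real and make the right-hand side negative,
so all zeros are simple. They are numbered such that $\lo_1$ is real,
$\lo_{2p}=\overline{\lo_{2p+1}}$, and the imaginary parts of $\lo_{2p+1}$,
$p\ge1$, are positive and non-decreasing. By Rouch\'e's theorem, the large
zeros correspond one-to-one to the large points \eqref{eq:chain} with
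$\bullet=\mathrm o$, at distance $O(1/j)$.

In vertical strips,
$h(s)/s=(a^{-1}\sinh s\tau z,\gamma^{-1}\cosh s\tau z,0)+O(1/|s|)$. When $s$
runs through \eqref{eq:chain}, the functions $\ee^{s\tau z}$ form a Riesz basis
of $L^2(-1,1)$. The pairs of their odd and even parts thus form one of
$L^2(0,1;\Compl^2)$. By (F1), $\Ao$ and $\Adc$ are discrete RS, and one may
take $\po_j=h(\lo_j)/\lo_j$. Then $|c_j|\asymp1$. Taking residues in
\[
\xo(s):=R(\Ao,s)\Bo=\frac{h(s)}{V_{\mathrm o}(s)}
=\sum_j\frac{b_j\po_j}{s-\lo_j}
\]
gives
\begin{equation}\label{eq:resid}
b_jc_j=\frac{\BC h(\lo_j)}{V_{\mathrm o}'(\lo_j)}\longrightarrow
r_\infty=\frac{\gamma(1+\mu_{\mathrm o})^2}{4a\tau\mu_{\mathrm o}}\ne0 .
\end{equation}
So $b_j$ and $g_j=\rho_{\mathrm o}b_j$ are bounded.

At any fixed positive distance from $\sigma(\Ao)$, the functional
$\EC R(\Ao,s)$ is bounded, and $\EC R(\Ao,s)\EL\to0$ as $|s|\to\infty$.
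Lemma~\ref{le:rs}, applied to $(\A^{\mathrm o*},\EC^*)$, shows that $\Ado$ is
discrete RS. The identity $\EC\Ro=\EC R(\Ao,s)/(1-\EC R(\Ao,s)\EL)$ gives the
second bound in Assumption~\ref{as:xs}, with a small constant $d$. The bounds
on $\xi=h/\chi_{\mathrm c}$, $\BR\xi$ and $\BC\xi$ follow from
\[
\|h(s)\|+|\BR h(s)|+|\BC h(s)|\lesssim\js\,\ee^{\tau|\Re s|}
\lesssim|\chi_{\mathrm c}(s)|,\qquad s\notin\DD^{\mathrm{dc}}(1/3).
\]
Hence Assumptions~\ref{as:rs}--\ref{as:hyp} hold.

It remains to estimate the gains. Since $\EK h=V_{\mathrm c}-\chi_{\mathrm c}$
is a linear combination of $\ee^{\pm s\tau}$, one has $k_j=O(1/j)$. Let
$x=\sum_ix_i\po_i$ be an eigenvector of $\Ado$ for $\ldo_j$, with $j$ large.
Then $\EC x\ne0$, since otherwise $x$ would be a multiple of $\po_j$ and
$c_j=0$. With $\EC x=1$ one has $(\ldo_j-\lo_i)x_i=l_i$ for all $i$. Thus
$1=c_jx_j+O(1)$, and $l_j=(\ldo_j-\lo_j)x_j=O(1/j)$.
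Theorems~\ref{th:hyp}(b) and~\ref{th:traj}(c) give the following result.

\begin{cor}\label{co:ex}
For system \eqref{eq:ex} with the nominal gains, the scheme with $m=n$ is
spectrally convergent. Its growth bounds tend to
\[
\omd=\max\Big\{-\kappa_{\mathrm c},\,-\kappa_{\mathrm o},\,
\frac{\log\mu_{\mathrm c}}{2\tau},\,\frac{\log\mu_{\mathrm o}}{2\tau}\Big\}<0,
\]
and, for each $\omega>\omd$ and large $n$, \eqref{eq:traj} holds with
$\delta_{n,n}=O(n^{-1/2})$.
\end{cor}

For the parameters in Table~1 of \citet{RWb}, $\omd=-10$.

\subsection{Optimality of the conditions}

The plant \eqref{eq:ex} and $\rho_{\mathrm c},\rho_{\mathrm o},\lambda_u,\lambda_y$
are kept fixed, while $\EK$ and $\EL$ vary. Let $\varpi_j\ge1$ be weights with
$\varpi_j=o(\log j)$. Let $\mathcal G$ be the real Hilbert space of all pairs
of real gains with
\[
\|(\EK,\EL)\|_{\mathcal G}^2=\sum_j\varpi_j\big(|k_j|^2+|l_j|^2\big)<\infty .
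\]
Here, real means $k_1,l_1\in\mathbb R$, $k_{2p}=\overline{k_{2p+1}}$ and
$l_{2p}=\overline{l_{2p+1}}$. The nominal pair belongs to $\mathcal G$.

\begin{thm}\label{th:neg}
For system \eqref{eq:ex}, all pairs in a neighborhood of the nominal one in
$\mathcal G$ satisfy Assumptions~\ref{as:rs}--\ref{as:hyp} with $\omd<0$.
Nevertheless, all pairs in a dense $G_\delta$ subset of $\mathcal G$ satisfy
\[
\limsup_{n\to\infty,\ n\text{ odd}}\ \omega(\Acl_{n,n})=+\infty .
\]
In particular, $\log j$ cannot be replaced by $\varpi_j$ in
Theorem~\ref{th:hyp}(b).
\end{thm}

\begin{proof}
Choose $\eps\le1/10$ with $\omd+\eps d<0$ for the nominal design, and add a
small pair $(\EK',\EL')$ to the nominal gains. Outside the respective disks of
radius $\eps d$, the functions $\xi$ and $\EC\Ro$ are replaced by
$\xi/(1-\EK'\xi)$ and $\EC\Ro/(1-\EC\Ro\EL')$. By Lemma~\ref{le:disk}, the
denominators differ from $1$ by at most $1/2$. By (F3), each disk contains
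exactly one eigenvalue of the respective new operator, and there are no
others. Lemma~\ref{le:rs} gives Assumption~\ref{as:rs}. The new eigenvalues of
each operator are at least $d'=4d/5$ apart, and the disks of radius $d'/3$
around them contain the old disks of radius $\eps d$. So the remaining
assumptions hold with $d'$, and the first claim follows.

The second claim is proven by a category argument, modeled on the classical
one for divergent Fourier series. Put
$\Gamma_n(s)=1-\sum_{j\le n}c_jl_j/(s-\lo_j)$ and
\begin{equation}\label{eq:char}
\Phi_n(s)=(\BR-\Ku)\xo(s)-\sum_{j\le n}\frac{k_jb_j}{s-\lo_j}
+\frac{S_n\xo(s)}{\Gamma_n(s)}\sum_{j\le n}\frac{k_jl_j}{s-\lo_j}.
\end{equation}
Let $s\notin\sigma(\Ao)$, $\Gamma_n(s)\ne0$ and $\Phi_n(s)=0$. Substitution
into \eqref{eq:cl} shows that $x=\xo(s)$ and
$e=-R(\Ao,s)P_n\EL\,S_nx/\Gamma_n(s)$ form an eigenvector of $\Acl_{n,n}$ for
$s$. For an integer $\nu\ge1$, let $\mathcal O_\nu$ be the set of pairs for
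which such an $s$ with $\Re s>\nu$ exists for some odd $n\ge\nu$. By
Lemma~\ref{le:rs}, used with the nominal $\Adc$, the spectrum of $\Acl_{n,n}$
is discrete for all gains. So $\Phi_n\not\equiv0$, and $\mathcal O_\nu$ is open
by Hurwitz's theorem. By Baire's theorem it remains to prove that
$\mathcal O_\nu$ is dense.

Fix $\varsigma>0$ such that $s_n=\lo_n+\varsigma$ has real part greater than
$\nu$ for all $n$. It is claimed that, for odd $n\to\infty$,
\begin{equation}\label{eq:log}
S_n\xo(s_n)=\Big(\frac{\ii\tau r_\infty}{\pi}+o(1)\Big)\log n .
\end{equation}
Apply \eqref{eq:tail} to $x=\xo(s_n)$. Here $u$ and $y$ are bounded,
$u-\rho_{\mathrm o}y=1$ and $g_j=\rho_{\mathrm o}b_j$. For $j=n+2p$ with
$1\le p\le n$, the bracket in \eqref{eq:tail} equals $b_j(1+O(p/n))$, and
\[
\frac1{s_n-\lo_j}=\frac1{\varsigma-\ii\pi p/\tau+O(1/n)}
=\frac{\ii\tau}{\pi p}+O(p^{-2}).
\]
By \eqref{eq:resid}, these terms add up to the right-hand side of
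\eqref{eq:log}. All other $j>n$ satisfy $|s_n-\lo_j|\gtrsim j$ and contribute
$O(n\sum_{j>n}j^{-2})=O(1)$.

Pairs with finitely many non-zero coefficients are dense in $\mathcal G$. Fix
one. For a large odd $n$, modify it by setting
\[
l_{n-1}=l_n=(\log n)^{-1/2},\qquad k_n=\eta,\qquad k_{n-1}=\bar\eta .
\]
Then $\Gamma_n(s_n)\to1$, and
$\Phi_n(s_n)=\phi_0+\phi_1\eta+\phi_2\bar\eta$ with coefficients independent
of $\eta$. The unmodified gains contribute $O(n^{-1}\log n)$ to
\eqref{eq:char}, so $\phi_0=O(1)$. By \eqref{eq:log} and
$|s_n-\lo_{n-1}|\asymp n$,
\[
|\phi_1|=\frac1\varsigma\Big|\frac{l_n\,S_n\xo(s_n)}{\Gamma_n(s_n)}-b_n\Big|
\asymp\sqrt{\log n},\qquad |\phi_2|\lesssim\frac{\sqrt{\log n}}n .
\]
Hence $\Phi_n(s_n)=0$ has a solution with
$|\eta|\le|\phi_0|/(|\phi_1|-|\phi_2|)\lesssim(\log n)^{-1/2}$. The modified
pair lies in $\mathcal O_\nu$. Its squared distance from the original one is
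$O((\varpi_{n-1}+\varpi_n)/\log n)$, which tends to zero.
\end{proof}

By Theorem~\ref{th:hyp}(a), the instability of these designs near the nominal
one disappears at large orders once the gains are truncated at $m\le qn$.

\begin{rem}\label{re:gen}
Assumption~\ref{as:gen} cannot be dropped from Theorem~\ref{th:main}(d), even
if the plant and both desired operators are exponentially stable. Let
$\X=l^2$ with unit vectors $\po_j$, let $\Ku=0$ and $\Lu=0$, and take the BCS
with diagonal operator $\Ao$ and
\[
\lo_j=\ii j^3-2,\qquad b_j=j^2,\qquad c_j=-\ii j^2,\qquad
\EK=\langle\cdot,\po_1\rangle,\qquad \EL=\po_1 .
\]
Here $\BC$ is any extension of $\EC$ to $D(\BA)=D(\Ao)+\Compl\varphi_u$. If
$\lo_j$ is an eigenvalue closest to $s$, then $|s-\lo_p|\ge p^2|p-j|/2$ for all
$p$. So $\xo(s)=R(\Ao,s)\Bo$ and $\EC R(\Ao,s)$ obey the bounds of
Assumption~\ref{as:xs}, with the full distances. The gains only move $\lo_1$,
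to $\ii-1$ and to $-2$, respectively. They multiply these two functions by
rational factors that tend to $1$ at infinity. With Lemma~\ref{le:rs},
Assumptions~\ref{as:rs} and~\ref{as:xs} follow.

For any fixed $n$, \eqref{eq:char} becomes
$\Phi_n(s)=1-(s-\lo_1)^{-1}+S_n\xo(s)/(s+2)$. Put $s=\lo_j+jz$ with
$|z-1|\le1/2$, and let $j\to\infty$. The $j$th term of \eqref{eq:tail}, divided
by $s+2$, tends to $-1/z$. The sum of the other terms is $o(|s|)$ by
Lemma~\ref{le:disk}, since $\{c_p/(\lambda_u-\lo_p)\}\in l^2$. Thus
$\Phi_n\to1-1/z$ uniformly, and $\Acl_{n,n}$ has eigenvalues $\lo_j+j+o(j)$.
It is therefore not a generator. So the generation statement in
\citep[Theorem~4]{RWb} needs an additional hypothesis, while its other
statements are unaffected.
\end{rem}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:rs} and~\ref{as:xs}, the late-lumped closed loop is
RS, and its whole spectrum converges, relative to the gaps, if the observer
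order is large compared with the order of the gains. For the hyperbolic class
of Assumption~\ref{as:hyp}, equal orders suffice if
$\sum_j|k_jl_j|\log j<\infty$, and no weight of slower growth gives such a
guarantee. The convergence question of \citet{RWb} thus has a positive answer
for their example and a negative one in general. In the cases of
Theorem~\ref{th:traj}, which include analytic systems with equal orders, the
trajectories converge as well, and the overshoot is bounded uniformly for
large orders. Systems with several inputs or outputs, and errors in the
unbounded part of the feedback, are not covered.

\end{document}
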